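# Sharp Skorokhod Error Bounds for Scaling Limits of Stochastic Iterative Algorithms via a Bounded Multivariate Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rescaled paths of stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) converge to an Ornstein–Uhlenbeck process, and existing error bounds compare the two at equal times. We ask how much of this error is only an error in the clock. For SGD with step size $h$ and fixed batch size, the bounded Wasserstein distance has exact order $\sqrt h\log(1/h)$ for the uniform metric. We show that for the Skorokhod metric on a half-open time interval it has exact order $\sqrt h$, in every dimension, provided the harmonic part of the third moments of the gradient noise is $O(h^{1/4})$. Under the same proviso, for all batch sizes and for SGLD, the distance has the order of the largest single step. The proof rests on a multivariate substitute for Skorokhod's embedding. A random walk in $\mathbb R^d$ with bounded, centered, isotropic steps and no harmonic skewness, such as simple random walk on $\mathbb Z^d$, can be coupled with Brownian motion so that, after a change of time, the two paths stay within a deterministic distance of each other forever. This removes the logarithm from the Komlós–Major–Tusnády approximation.

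## 1 Introduction

Stochastic gradient methods minimize a finite sum $\ell=n^{-1}\sum_{i=1}^n\ell_i$ on $\mathbb R^d$, or sample near its minimizer, while using only a few summands per step. With step size $h$, batch size $b$ and inverse temperature $\beta\in(0,\infty]$, the iteration is
$$\theta_{k+1}=\theta_k-\frac hb\sum_{i=1}^b\nabla\ell_{I(k,i)}(\theta_k)+\sqrt{2h/\beta}\,\mathcal N_k .$$
The indices $I(k,i)$ are uniform on $\{1,\dots,n\}$, the $\mathcal N_k$ are standard Gaussian vectors, and all are independent. The case $\beta=\infty$ is SGD and the case $\beta<\infty$ is SGLD. Near a critical point $\theta_\star$ of $\ell$, and for suitable scalings $w$ and $\alpha$, the process
$$Y_t=w(\theta_{\lfloor\alpha t\rfloor}-\theta_\star),\qquad t\in[0,1],$$
approaches an Ornstein–Uhlenbeck (OU) process $Z$ as $h\to0$.

Wang, Kasprzak, Negrea, Bourguin and Huggins (2025) made this limit quantitative for $d=1$. They deduce convergence in both the uniform and the Skorokhod topology, but all their rates refer to the uniform norm. Since $Z$ is continuous, the two topologies give the same limit theorem. They need not give the same rate.

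*Does the approximation improve if the OU process may run on a slightly different clock?*

For $d=1$ there is a reason to expect a gain. Skorokhod's embedding places a centered walk with bounded steps on a Brownian path, with bounded error between the embedding times. In higher dimensions there is no such embedding, and it is not clear that any gain remains.

### 1.1 Related Work

The OU limit is classical (Kushner and Yin, 2003), and Negrea et al. (2022) established it for growing data sets. Wang et al. (2025) combine the method of Barbour (1990) with the smoothing of Barbour, Ross and Zheng (2024). For the bounded Wasserstein distance they obtain a rate approaching $h^{1/14}$. More recent Gaussian approximations for stochastic approximation algorithms include Li, Liang and Zhang (2026), Li, Lou, Richter and Wu (2026), and Keslin and Wu (2026).

For random walks, the benchmark is the theorem of Komlós, Major and Tusnády (1975, 1976), extended to $\mathbb R^d$ by Einmahl (1989) and Zaitsev (1998). It couples $m$ steps of a light-tailed walk with Brownian motion at distance $O(\log m)$. At equal times this is optimal (Bártfai, 1966; Erdős and Rényi, 1970). The embedding of Skorokhod (1965) has bounded error but is univariate. The discretization of Lyons and Sullivan (1984) works in higher dimensions, but it produces its own walk rather than a prescribed one. We know of no bound smaller than $\log m$ for simple random walk on $\mathbb Z^2$, even with an arbitrary time change.

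Our proof uses several familiar ideas. Locating the walk only up to a fixed random offset comes from Lyons and Sullivan (1984) and Rogers and Pitman (1981). Converting one step at a time is Lindeberg's method. The clock is controlled by a forward–backward martingale decomposition in the manner of Kipnis and Varadhan (1986), Lyons and Zheng (1988) and Wu (1999).

### 1.2 Our Contribution

Theorem 2 gives an embedding with bounded error in every dimension, for walks whose third moments have no harmonic part. Its clock is off by $O(\sqrt m)$ after $m$ steps, as in Skorokhod's embedding. Stopping times alone cannot achieve this. The new device is to edit the unused future of the Brownian path, by an amount that decays deterministically with the lag.

Theorem 1 transfers the embedding to SGD and SGLD and gives matching upper and lower bounds, including the dependence on the batch size. It has two restrictions: the harmonic skewness must be small, and the time change is not pinned at the terminal time. Remark 2 describes what is left open.

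### 1.3 Paper Structure

Section 2 describes the setup and the tools. Section 3 states the bounds for the algorithms and Section 4 states the embedding. Section 5 gives some implications, and Section 6 proves the embedding. The remaining proofs are in the appendices.

## 2 Approach

Take $\theta_0=\theta_\star=0$. Put $\psi_i=-\nabla\ell_i(0)$, $\Sigma=\nabla^2\ell(0)$, $\Omega=n^{-1}\sum_i\psi_i\psi_i^\top$, and
$$w=(h/b+2/\beta)^{-1/2},\qquad \rho=w^2h/b\in(0,1],\qquad A=\rho\,\Omega+(1-\rho)I .$$
For an integer $\alpha$ we compare $Y$ with the solution of
$$dZ_t=-\alpha h\Sigma Z_t\,dt+\sqrt{\alpha hA}\,dW_t,\qquad Z_0=0 .$$
The normalized noise in the $k$th update is
$$\chi_{k+1}=\sqrt{\rho/b}\,\sum_{i=1}^b\psi_{I(k,i)}+\sqrt{1-\rho}\,\mathcal N_k .$$
It is centered and has covariance $A$.

### 2.1 The Skorokhod Distance

Write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. As in the usual metric on a half-open interval (Billingsley, 1999, Section 16), we taper paths at the right end. With $g(t)=\min(1,2-2t)$, let
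$$\operatorname{dist}_S(u,v)=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|,\ \|gu-(gv)\circ\lambda\|\},$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$.

Let $d^S_{\rm BW}(Y,Z)$ be the supremum of $|\mathbb EF(Y)-\mathbb EF(Z)|$ over measurable $F$ that satisfy $|F|\le1$ and are 1-Lipschitz for $\operatorname{dist}_S$. Using $\|u-v\|$ instead defines $d^U_{\rm BW}$, the distance studied by Wang et al. (2025).

### 2.2 Harmonic Skewness

For a centered random vector $\xi$ with covariance $I$, let
$$\kappa(\xi)=\sup_H|\mathbb EH(\xi)|,$$
where $H$ ranges over homogeneous harmonic cubic polynomials bounded by 1 on the unit sphere. This is zero if the third moments of $\xi$ vanish, in particular if $\xi$ is symmetric. It is always zero when $d=1$.

### 2.3 Three Classical Tools

**(T1)** (Rost, 1971.) Consider Brownian motion killed on leaving a ball, and finite measures $\mu_1,\mu_2$ on that ball. If the Green potential of $\mu_2$ is almost everywhere at most that of $\mu_1$, then some randomized stopping time takes the initial distribution $\mu_1$ to $\mu_2$.

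**(T2)** (Borell, 1975; Caffarelli, 2000.) Enlarging a set of Gaussian measure $\Phi(x)$ by a Cameron–Martin ball of radius $r$ gives measure at least $\Phi(x+r)$, where $\Phi$ is the normal distribution function. Also, $N(y,TI)$ conditioned on a convex body is a $\sqrt T$-Lipschitz image of $N(0,I)$.

**(T3)** (Strassen, 1965.) Let $P,Q$ be laws on a Polish space and $\mathcal C$ a closed relation. If $P(F)\le Q(\mathcal C(F))$ for every closed $F$, then some coupling of $P$ and $Q$ is concentrated on $\mathcal C$.

## 3 Skorokhod Error Bounds between Stochastic Iterative Algorithms and OU Processes

### 3.1 Assumptions

Fix $M\ge1$. No convexity or commutativity is required.

**Assumption 1 (Smoothness).** For each $i$, $|\psi_i|\le M$, and $\nabla^2\ell_i$ is bounded by $M$ and $M$-Lipschitz.

**Assumption 2 (Nondegenerate noise).** $\Omega\succeq I/M$.

**Assumption 3 (Tuning).** $1/M\le\alpha h\le M$ and $\beta h\ge1/M$.

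### 3.2 Error Bounds

Let $\kappa=\kappa(A^{-1/2}\chi_1)$, and define $J>0$ by
$$J^2=\rho\min\{b,\log(1/h)\}+(1-\rho)\log(1/h).$$

**Theorem 1.** *Under Assumptions 1–3, there are $c,C,h_0>0$, depending only on $d$ and $M$, such that for $h\le h_0$,*
$$cJ\sqrt h\ \le\ d^S_{\rm BW}(Y,Z)\ \le\ C\big(J\sqrt h+\kappa h^{1/4}\big).$$
*In particular, if $\kappa=O(h^{1/4})$, the distance has exact order $J\sqrt h$. For SGD with a fixed batch size this order is $\sqrt h$.*

**Remark 1 (Interpretation of Theorem 1).** The largest jump of $Y$ has order $J\sqrt h$. No continuous process can approximate $Y$ at a better rate, so the theorem says that the OU process attains the best possible one.

**Remark 2 (What remains open).** If $d\ge2$, $b$ is fixed and $\kappa$ has order one, we locate the error of SGD only between $\sqrt h$ and $\sqrt h\log(1/h)$. We also do not know whether Theorem 1 holds without the taper, which would force $Y_1$ to be compared with $Z_1$.

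## 4 A Bounded Embedding for Multivariate Random Walks

**Theorem 2.** *Let $\xi$ be a centered random vector in $\mathbb R^d$ with covariance $I$ and $|\xi|\le L$. Put $K_m=L+\kappa(\xi)m^{1/4}$. One can construct a random walk $S$ with steps distributed as $\xi$, a standard Brownian motion $B$, and random times $0=\tau_0\le\tau_1\le\cdots\uparrow\infty$, such that the following hold with $C$ depending only on $d$.*

*(i) Almost surely, for every $k\ge0$,*
$$\sup_{\tau_k\le t\le\tau_{k+1}}|B_t-S_k|\le CK_k .$$

*(ii) For $m\ge L^2$, $\ \big\|\max_{k\le m}|\tau_k-k|\big\|_{8/7}\le CK_m\sqrt m$.*

*(iii) For $m\ge L^2$, $\ \mathbb E\sup_{t\le m}\big|\int_0^t(S_{\lfloor s\rfloor}-B_s)\,ds\big|\le CK_m\,m$.*

When $\kappa(\xi)=0$, part (i) bounds the error by $CL$ for all time. Part (iii) is what lets the approximation pass through the drift of the algorithm.

**Remark 3 (Comparison to stopping-time embeddings).** Suppose a coupling with bounded error used stopping times $\tau_k$ of a filtration $(\mathcal F_t)$ in which $B$ is a Brownian motion. Suppose also that $S_k$ is $\mathcal F_{\tau_k}$-measurable and the next step is independent of $\mathcal F_{\tau_k}$. Then $S_k-B_{\tau_k}$ is a bounded martingale, so its increments tend to zero. Optional stopping now gives $\mathbb EH(\xi)=H(0)$ for every harmonic polynomial $H$. For simple random walk with $d\ge2$, this fails for $H=\operatorname{Re}(x_1+ix_2)^4$.

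## 5 Implications of the Error Bounds

### 5.1 Comparison with the Uniform Metric

The next result is a standard consequence of the strong approximation theorems cited above. Together with Theorem 1, it shows that for unskewed noise the logarithm is due entirely to the clock.

**Proposition 1.** *Fix the losses and $b$, let $\beta=\infty$, and suppose Assumptions 1–3 hold. Then $d^U_{\rm BW}(Y,Z)\asymp\sqrt h\log(1/h)$ as $h\to0$. The same holds if the paths are tapered by $g$.*

### 5.2 Batch Size in the Statistical Setting

In the statistical setting of Wang et al. (2025), $h=2w_1b/n$ and $\beta=n/w_2$, with fixed $w_1>0$ and $w_2\ge0$. We take $\alpha\asymp n/b$ and $b=o(n)$. Their upper bound is smallest at $b=1$. In the Skorokhod metric, small batches also minimize the order of the true error.

**Corollary 1.** *Let $\ell_i(\theta)=\frac12(y_i-\theta^\top x_i)^2$ for bounded i.i.d. data from a linear model with $\mathbb Ex_1x_1^\top\succ0$. Suppose that, given the covariate, the error has mean zero, third moment zero, and variance bounded below. Then almost surely, as $n\to\infty$,*
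$$d^S_{\rm BW}(Y,Z)\asymp\begin{cases}\sqrt{b\min\{b,\log(n/b)\}/n},&w_2=0,\\ \sqrt{b\log(n/b)/n},&w_2>0.\end{cases}$$

*Proof.* By Hoeffding's inequality and Borel–Cantelli, the empirical moments of the data up to order six are almost surely within $O(n^{-1/2}\log n)$ of their means. The least squares estimator therefore has error of that order. So Assumptions 1–3 eventually hold with a fixed $M$, and the third moments of the $\psi_i$ are $O(n^{-1/2}\log n)=o(h^{1/4})$. Apply Theorem 1. ∎

### 5.3 Hitting Probabilities

**Corollary 2.** *In Theorem 2, let $\kappa(\xi)=0$, and write $F^+$ for the closed $CL$-neighborhood of $F$. The ranges of $S$ and $B$ are almost surely within Hausdorff distance $CL$. For all closed sets $F,G\subset\mathbb R^d$,*
$$\mathbb P(S\text{ hits }F\text{ before }G^+)\le\mathbb P(B\text{ hits }F^+\text{ before }G),$$
*and the same holds with $S$ and $B$ interchanged.*

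This is immediate from part (i). There is no additive error, so the comparison applies to arbitrarily rare events.

## 6 Proof of the Embedding

We read the walk off a Brownian path one step at a time. A stopping time produces almost the right law for a step. The defect is a small signed measure with vanishing low-order moments, and we remove it by editing the future of the path. An edit is allowed only after a full unit of Brownian time has been used. This rule makes the total effect of the edits deterministically summable when $\kappa(\xi)=0$.

In this section constants depend only on $d$. We write $\mathbb B_r$ for the closed ball of radius $r$, $p_t$ for the heat kernel, and $P_t$ for the heat semigroup. Let $\mathbb W_\nu$ be Wiener measure with initial law $\nu$. Let $\eta_0$ be the uniform density on $\mathbb B_1$, and put $T_j=2^j$ for $j\ge0$.

### 6.1 Editing a Brownian Path

**Lemma 1.** *Let $Q^1,Q^2$ be laws whose densities with respect to $\mathbb W_{\eta_0}$ depend only on the path up to time $T$ and lie in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/2$. Suppose they give the same law to the position at time $T$. Then they can be coupled so that the paths are within $C\varepsilon\sqrt T$ on $[0,T]$ and share one fresh Brownian continuation after $T$.*

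*Proof.* Condition on the position $y$ at time $T$. Under $\mathbb W_{\eta_0}$ the path is then
$$(1-s/T)x+(s/T)y+\sqrt T\,\mathfrak b(s/T),\qquad s\le T,$$
where $\mathfrak b$ is a standard bridge and $x$ is an independent $N(y,TI)$ vector conditioned on $\mathbb B_1$. Call this law $P_y$. By (T2), the $r$-neighborhood $F^r$ of a closed set $F$ in the supremum norm satisfies
$$P_y(F^r)\ge\Phi\big(\Phi^{-1}(P_y(F))+r/(2\sqrt T)\big).$$

The log-odds of any event under the conditional laws $Q^1_y,Q^2_y$ differ from those under $P_y$ by at most $C\varepsilon$. The derivative of $\log\{\Phi/(1-\Phi)\}$ is bounded below. Hence $Q^1_y(F)\le Q^2_y(F^{C\varepsilon\sqrt T})$. Integrate over $y$ and apply (T3) to the relation "same endpoint and distance at most $C\varepsilon\sqrt T$". ∎

**Proposition 2 (Editing).** *There is $\epsilon_*>0$ with the following property. Let $0\le\epsilon'\le\epsilon\le\epsilon_*$. Let $D$ be a function with $|D|\le\epsilon\eta_0$ whose moments of order at most two vanish and whose third moments are at most $\epsilon'$ in absolute value. Put*
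$$\nu=\eta_0+D,\qquad\epsilon_j=\epsilon T_j^{-2}+\epsilon'T_j^{-3/2}.$$
*From $\omega\sim\mathbb W_\nu$ and independent randomness one can construct $\omega^*\sim\mathbb W_{\eta_0}$ and an increasing homeomorphism $\gamma(s)=s+\sum_{j\ge0}o_j\phi_j(s)$ of $[0,\infty)$ such that:*

*(a) $|\omega^*(s)-\omega(\gamma(s))|\le C\sum_{j:\,6T_j\ge s}\epsilon_jT_j^{3/4}$ for all $s$;*

*(b) each $\phi_j$ is nondecreasing, with $\phi_j(0)=0$ and $\phi_j=1$ on $[6T_j,\infty)$;*

*(c) $|o_j|\le C\epsilon_jT_j^{9/8}$, $\ \sum_j|o_j|\le\frac12$, $\ \mathbb Eo_j=0$, and $\|o_j\|_2\le C\epsilon_jT_j^{7/8}$;*

*(d) $\mathbb E[o_j\mid\omega]$ depends only on $\omega|_{[0,6T_j]}$.*

The heat flow makes $P_tD$ small, but its ratio to $P_t\eta_0$ need not decay in the tails. We use the time change to delay $D$ by about $t^{7/8}$, after which the ratio decays uniformly.

*Proof.* **Step 1: perturbing Wiener measure.** Let $\mathfrak b$ be a standard bridge conditioned on $\|\mathfrak b\|\le1$, an event of probability $c_0$. Let $\mathbb N_{x,t,y}$ be the law of the path that equals
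$$x+(s/t)(y-x)+\sqrt t\,\mathfrak b(s/t)$$
for $s\le t$ and then continues as Brownian motion. For a function $f(x,t,y)$ put $[f]=\int f\,\mathbb N_{x,t,y}\,dx\,dt\,dy$. Define
$$G_j(x,t,y)=\frac{c_0}{3T_j}\,1_{[T_j,4T_j]}(t)\,\eta_0(x)\,p_t(y-x).$$

For each $t$, the measure $c_0\int\eta_0(x)p_t(y-x)\mathbb N_{x,t,y}\,dx\,dy$ is the restriction of $\mathbb W_{\eta_0}$ to an event determined by the path up to time $t$. Therefore $[G_j]\le\mathbb W_{\eta_0}$. Likewise, if $|f|\le\varepsilon G_j$, then $[f]$ has a density with respect to $\mathbb W_{\eta_0}$ that is bounded by $\varepsilon$ and depends only on the path up to time $4T_j$.

**Step 2: intermediate laws.** Put $q_0=0$ and $F_0(x,s,y)=D(x)p_s(y-x)$. For $j\ge1$ put $q_j=T_j^{7/8}$ and $F_j(x,s,y)=\eta_0(x)P_sD(y)$. For a delay $q\in\{q_j,q_{j+1}\}$ let
$$f_{j,q}(x,t,y)=T_j^{-1}1_{[T_j,2T_j]}(t-q)\,F_j(x,t-q,y),\qquad Q_{j,q}=\mathbb W_{\eta_0}+[f_{j,q}].$$
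Since $\int F_j\,dx=P_sD$, the position at any time $T\ge4T_j$ has density
$$P_T\eta_0+P_{T-q}D\tag{1}$$
under $Q_{j,q}$.

Let $j\ge1$, $s\ge T_j$, $s+q_j\le t\le4T_j$ and $x\in\mathbb B_1$. Expand $p_s(y-x')$ in $x'$ to fourth order and integrate against $D(x')$. The moment conditions give
$$|P_sD(y)|\le C\epsilon_j\sup_{x'\in\mathbb B_1}\big(1+|y-x'|/\sqrt s\big)^4p_s(y-x').$$
With $s'=s+q_j/2$ we have
$$p_s(y-x')\le Ce^{-cq_j|y-x'|^2/T_j^2}p_{s'}(y-x'),\qquad p_{s'}(y-x')\le Cp_t(y-x).$$
The second bound follows from $|y-x|^2/t\le|y-x'|^2/s'+|x-x'|^2/(t-s')$. Hence
$$|F_j(x,s,y)|\le C\epsilon_j\Theta_j(y-x)\,\eta_0(x)p_t(y-x),\tag{2}$$
where $\Theta_j(z)=(1+|z|/\sqrt{T_j})^4\exp(-cT_j^{-9/8}|z|^2)$. For $j=0$, (2) holds directly with $\Theta_0=1$. In all cases
$$\sup\Theta_j\le CT_j^{1/4},\qquad\int\Theta_j^2\,G_j\le C.\tag{3}$$
In particular $|f_{j,q}|\le C\epsilon_jT_j^{1/4}G_j\le G_j/2$ if $\epsilon_*$ is small. Each $Q_{j,q}$ is therefore a probability measure.

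**Step 3: two couplings at each scale.** Let $\omega^0=\omega$. Suppose that $\omega^j$ has law $Q_{j-1,q_j}$, read as $\mathbb W_\nu$ when $j=0$. By (1), Lemma 1 with $T=4T_j$ couples $\omega^j$ with a path of law $Q_{j,q_j}$. This moves the path by at most $C\epsilon_jT_j^{3/4}$, and only on $[0,4T_j]$.

We next increase the delay from $q_j$ to $q_{j+1}$. Write
$$Q_{j,q}=(\mathbb W_{\eta_0}-[G_j])+[G_j+f_{j,q}].$$
On the first component, leave the path unchanged and set $t=t'=T_j$. On the second, the two densities $G_j+f_{j,q}$ have the same $(x,y)$-marginal. Keep $x$, $y$, $\mathfrak b$ and the continuation, and couple the old duration $t$ with the new duration $t'$ by quantiles.

Let $t_-=\min(t,t')$. Since $f_{j,q_{j+1}}$ is a translate of $f_{j,q_j}$ in time, (2) shows that the two unnormalized distribution functions differ at $t_-$ by at most $Cq_{j+1}\epsilon_j\Theta_j(y-x)G_j(x,t_-,y)$. Between $t$ and $t'$, both densities are at least $cG_j(x,t_-,y)$. Thus $o_j=t-t'$ satisfies
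$$|o_j|\le C\epsilon_jT_j^{7/8}\Theta_j(y-x).$$
Also $\mathbb Eo_j=(q_j-q_{j+1})\int D=0$. With (3), this proves (c) for small $\epsilon_*$.

Call the new path $\omega^{j+1}$, and put $\gamma_j(s)=s+o_j\min(s/t',1)$. Under this time change, the second coupling moves the path by at most $|\sqrt t-\sqrt{t'}|\le|o_j|/\sqrt{T_j}$. Combining the two couplings,
$$|\omega^{j+1}(s)-\omega^j(\gamma_j(s))|\le C\epsilon_jT_j^{3/4}\,1\{s\le5T_j\}.$$

**Step 4: composition.** These bounds are summable in $j$. So $\gamma=\gamma_0\circ\gamma_1\circ\cdots$ exists and is bi-Lipschitz, and $\omega^j$ converges locally uniformly to a path $\omega^*$. Its law is $\mathbb W_{\eta_0}$, because the densities of the $Q_{j,q}$ tend uniformly to 1.

Take $\phi_j(s)=\min\{(\gamma_{j+1}\circ\gamma_{j+2}\circ\cdots)(s)/t',1\}$, with $t'$ from stage $j$. The composed time changes move each time by at most $1/2$, which gives (a) and (b). Stage $j$ reads only $\omega^j|_{[0,4T_j]}$ and fresh randomness, which gives (d). ∎

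### 6.2 One Step of the Walk

Rescale the steps so that $|\xi|\le\delta$ and $\operatorname{Cov}\xi=aI$, where $a=\delta^2/L^2$. The small constant $\delta$ depends only on $d$ and is fixed in the next lemma. Let $\mu$ be the law of the rescaled step, and let $\kappa$ be the harmonic skewness of the original step.

**Lemma 2.** *There are a law $\eta$ on $\mathbb B_3$, a number $p\asymp a$, and a function $D$ as in Proposition 2 with $\epsilon'\le C\kappa\sqrt a$, such that the following holds. For $W\sim\mathbb W_\eta$ there are a randomized stopping time $\sigma$ and an event $\mathcal R$, known at time $\sigma$, with these properties.*

*(a) $W$ stays in $\mathbb B_4$ up to time $\sigma$, $\ W(\sigma)\sim\mu*\eta+pD$, and $\mathbb E\sigma=a$.*

*(b) $\mathbb P(\mathcal R)=2p$, and $\sigma=1$ on $\mathcal R$. Given $\mathcal R$ and $W(0)$, the position $W(1)$ has law $\nu=\eta_0+D$.*

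*Proof.* Take a smooth $\tilde u$ that is positive for $|x|<3$ and equals $|x|^{-d}-3^{-d}$ for $|x|\ge1/4$. It is strictly subharmonic on the latter set. Let $u=\max(\tilde u,0)$, and choose a nonnegative $\zeta\in C_c^\infty(\mathbb B_{1/2})$ that is large on $\mathbb B_{1/4}$. Then $\eta=\frac12\Delta u+\zeta$ is the sum of a smooth density on $\mathbb B_3$, bounded below by a positive constant, and a positive measure on its boundary. Multiply $\tilde u$ and $\zeta$ by a constant so that $\eta$ has mass 1. Then $\int\zeta=1$.

Put $v=\mathbb E[|\xi|^2\xi]/(d+2)$ and
$$U=\mu*u-u+a\zeta-v\cdot\nabla\zeta .$$
Outside $\mathbb B_3$ we have $U=\mu*u\ge0$. On $\mathbb B_3$, the inequality $u\ge\tilde u$ and Taylor's formula give
$$U\ge a(\tfrac12\Delta\tilde u+\zeta)-C\delta a\ge ca.$$
Let $p=c_1a$, with $c_1$ to be chosen, and define $D$ by
$$-pD=\mu*\zeta-\zeta-\tfrac a2\Delta\zeta+\tfrac12v\cdot\nabla\Delta\zeta .$$
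Then
$$\eta+\tfrac12\Delta U=\mu*\eta+pD.\tag{4}$$

The function $D$ is supported in $\mathbb B_1$, and $|D|\le C\delta/c_1$ by Taylor's formula. Let $P$ be a polynomial of degree at most three. Write its cubic part as $H(x)+|x|^2e\cdot x$ with $H$ harmonic. Since $\Delta(|x|^2e\cdot x)=(2d+4)e\cdot x$, integration by parts gives $-p\int PD=\mathbb EH(\xi)$. So $D$ has the required moments.

Now construct $\sigma$. If $W(0)\in\mathbb B_1$, then with probability $C_1p$ run $W$ until time 1 or until it leaves $\mathbb B_2$. In all other cases do not move. The transition density at time 1 of the motion killed outside $\mathbb B_2$ is bounded below on $\mathbb B_1\times\mathbb B_1$. For a suitable constant $C_1$, rejection sampling at time 1 therefore yields an event $\mathcal R$ as in (b), provided $\nu\le2\eta_0$. On $\mathcal R$ we stop.

This first stage has an occupation density $U_1\le Cp$, supported in $\mathbb B_2$. Off $\mathcal R$, it leaves the distribution $\mu_1=\eta+\frac12\Delta U_1-2p\nu$. Put $\mu_2=\mu*\eta+pD-2p\nu$. Choose first $c_1$ and then $\delta$ small, so that $U_1\le U$, $\mu_2\ge0$ and $|D|\le\epsilon_*\eta_0$.

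By (4), $\mu_2-\mu_1=\frac12\Delta(U-U_1)$. So the Green potentials of $\mu_1$ and $\mu_2$ in $\mathbb B_4$ differ by $U-U_1\ge0$. Continue with the stopping time given by (T1). The two masses agree, so the path is stopped before it leaves $\mathbb B_4$. Finally, optional stopping for $|W(t)|^2-dt$ gives $\mathbb E\sigma=a$. ∎

### 6.3 The Construction and Its Spatial Error

Start with $W^0\sim\mathbb W_\eta$. Step $i\ge1$ uses fresh randomness and has three parts.

1. Apply Lemma 2 to $W^{i-1}$, obtaining $\sigma_i$, and retain the path $W^{i-1}(\sigma_i+\cdot)$. If $\mathcal R$ occurs, call the step a *refresh*. The retained path then has law $\mathbb W_\nu$.
2. At a refresh, toss a fair coin. On heads, *edit* the retained path by Proposition 2. Call the resulting path $\tilde W^i$, whether or not it was edited.
3. Draw $\xi_i$ from the conditional law of $\xi$ given $\xi+z=\tilde W^i(0)$, where $(\xi,z)\sim\mu\otimes\eta$. Put $W^i=\tilde W^i-\xi_i$.

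An edit has probability $p$ and replaces $\mathbb W_\nu$ by $\mathbb W_{\eta_0}$. Hence $\tilde W^i\sim\mathbb W_{\mu*\eta}$ and $(\xi_i,W^i)\sim\mu\otimes\mathbb W_\eta$. The sequence of steps is therefore stationary, and
$$\xi_i\text{ is independent of }W^i\text{ and of all later steps.}\tag{5}$$
So $S_k=\xi_1+\dots+\xi_k$ is the required walk. We take $B=W^0-W^0(0)$.

Let $\gamma^{(i)},o_{ij},\phi_{ij}$ describe the edit at step $i$, with $\gamma^{(i)}=\mathrm{id}$ and $o_{ij}=0$ if there is none. Define
$$\lambda_i=\sigma_i+\gamma^{(i)},\qquad\Lambda_{ik}=\lambda_{i+1}\circ\cdots\circ\lambda_k,\qquad\tau_k=\Lambda_{0k}(0).$$
Let $R_k$ be the number of refreshes among the first $k$ steps. We always have $\lambda_i(s)\ge s$, and at a refresh $\lambda_i(s)\ge s+\frac12$. Thus $\Lambda_{ik}(s)\ge(R_k-R_i)/2$. Consequently, for each $j$, $k$ and $s$,
$$\text{at most }\min(R_k,13T_j)\text{ edits }i\le k\text{ satisfy }\Lambda_{ik}(s)\le6T_j.\tag{6}$$

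Sum Proposition 2(a) over the edits in steps $i+1,\dots,k$, counting them as in (6). This gives
$$|S_k+W^k(s)-S_i-W^i(\Lambda_{ik}(s))|\le C\sum_j\epsilon_jT_j^{3/4}\min(R_k-R_i,T_j)\le C\big(1+\epsilon'(R_k-R_i)^{1/4}\big).\tag{7}$$
The map $\Lambda_{0k}$ sends $[0,\sigma_{k+1}]$ onto $[\tau_k,\tau_{k+1}]$, and $|W^k|\le4$ on the former interval. Therefore
$$\sup_{\tau_k\le t\le\tau_{k+1}}|B_t-S_k|\le C(1+\epsilon'R_k^{1/4}).\tag{8}$$

### 6.4 Bounding the Error of the Clock

Fix $m\ge L^2$. Put $N=am\ge\delta^2$ and $K=1+\epsilon'N^{1/4}$. Let $z_i=W^i(0)$. Let $\mathcal H_i$ be generated by $z_0$ and by $\sigma_l,\xi_l,z_l$ and the refresh and edit indicators for $l\le i$. Then
$$\text{given }\mathcal H_i,\ W^i\text{ is a Brownian motion started at }z_i.\tag{9}$$
This follows by induction. Without an edit, it is the strong Markov property. With an edit, Lemma 2(b) shows that $\tilde W^i$ has law $\mathbb W_{\eta_0}$ independently of $\mathcal H_{i-1}$. In both cases $\xi_i$ is drawn using only $\tilde W^i(0)$.

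**Lemma 3.** *We have $\big\|\max_{k\le m}|\sum_{i\le k}(\sigma_i-a)|\big\|_2\le C\sqrt N$ and $\|R_m\|_2\le CN$.*

*Proof.* Let $M_i=|z_i+\xi_i|^2-|z_{i-1}|^2-d\sigma_i$. Given $\mathcal H_{i-1}$, editing changes the law of $z_i+\xi_i$ by a multiple of $D$, and $\int|y|^2D=0$. So (9) and optional stopping give $\mathbb E[M_i\mid\mathcal H_{i-1}]=0$. The Itô isometry, together with $|M_i|\le C$ at edits, gives $\mathbb EM_i^2\le C(\mathbb E\sigma+p)\le Ca$. Now
$$d(\sigma_i-a)=(|\xi_i|^2-da+2\xi_i\cdot z_i)-M_i+|z_i|^2-|z_{i-1}|^2 .$$
By (5), the term in parentheses is a backward martingale difference, with variance at most $Ca$. Doob's inequality gives the first bound. The second follows from $R_m\le\sum_{i\le m}\sigma_i$. ∎

**Lemma 4.** *We have $\big\|\max_{k\le m}|\sum_{i\le k}\sum_jo_{ij}|\big\|_{8/7}\le CK\sqrt N$.*

*Proof.* Condition for now on there being a refresh. By Poincaré recurrence there are then infinitely many. Let $\omega_0,\omega_1,\dots$ be the retained paths at successive refreshes, recorded before the coin toss. They form a Markov chain. By (9) and Lemma 2(b), it is stationary with law $\mathbb W_\nu$.

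Let $(\bar\omega_l)$ be the same chain with every coin showing tails. It too is stationary with law $\mathbb W_\nu$. In this chain, each later step of the construction begins at a randomized stopping time of $\bar\omega_0$. Given the past at that time, and given that the step is a refresh, the recorded path has law $\mathbb W_\nu$. The step that records $\bar\omega_{l+1}$ begins no earlier than time $l$, since each refresh uses one unit of time. Summing over the index of that step shows that $\bar\omega_{l+1}$ is independent of $\bar\omega_0|_{[0,l]}$.

Let $V_j(\omega)$ be the conditional mean of the $j$th offset at a refresh with recorded path $\omega$. It is centered and depends only on $\omega|_{[0,6T_j]}$. For $F\in L^2(\mathbb W_\nu)$,
$$|\mathbb E\,V_j(\omega_0)F(\omega_0)|=\big|\mathbb E\,V_j(\bar\omega_0)\{F(\bar\omega_0)-F(\bar\omega_{6T_j+1})\}\big|\le C\epsilon_jT_j^{15/8}\,\|F(\omega_1)-F(\omega_0)\|_2 .$$
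Here we used Proposition 2(c), the triangle inequality, and the fact that tails has probability $1/2$.

By Riesz representation, there is a function $\Psi$ of two consecutive states, with $\|\Psi\|_2\le C\epsilon_jT_j^{15/8}$, such that for all $F$
$$\mathbb E\,V_j(\omega_0)F(\omega_0)=\mathbb E\,\Psi(\omega_0,\omega_1)\{F(\omega_1)-F(\omega_0)\}.$$
Writing $\Psi_l=\Psi(\omega_{l-1},\omega_l)$, this says that for $l\ge1$
$$V_j(\omega_l)=\big(\mathbb E[\Psi_l\mid\omega_l]-\Psi_l\big)+(\Psi_l-\Psi_{l+1})+\big(\Psi_{l+1}-\mathbb E[\Psi_{l+1}\mid\omega_l]\big).$$
The three terms are a backward martingale difference, a telescoping term, and a forward martingale difference. The offset minus $V_j(\omega_l)$ is also a forward martingale difference.

Let $O(l)$ be the largest absolute partial sum of the total offsets over the first $l$ refreshes, and zero if there is no refresh. At each scale $j$ use the better of Doob's inequality and the triangle inequality. This gives
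$$\|O(l)\|_2\le C\sum_j\epsilon_jT_j^{7/8}\min(T_j\sqrt l,\,l)\le C(\sqrt l+\epsilon'l^{11/16}).$$
With $l_r=2^r\lceil N\rceil$, Lemma 3 gives $\mathbb P(R_m>l_r)\le C4^{-r}$. By Hölder's inequality,
$$\|O(R_m)\|_{8/7}\le\|O(l_0)\|_2+\sum_{r\ge0}\|O(l_{r+1})\|_2\,\mathbb P(R_m>l_r)^{3/8}\le CK\sqrt N,$$
since $11/16<3/4$. ∎

### 6.5 Final Bound

*Proof of Theorem 2.* Put $X_i=\sigma_i-a+\sum_jo_{ij}$. From the definition of $\tau_k$,
$$\tau_k-ak=\sum_{i\le k}X_i-e_k,\qquad e_k=\sum_{i\le k}\sum_jo_{ij}\{1-\phi_{ij}(\Lambda_{ik}(0))\}.$$
By (6) and Proposition 2(b,c), $\max_{k\le m}|e_k|\le C(R_m^{1/8}+\epsilon'R_m^{5/8})$. Lemmas 3 and 4 now show that
$$\max_{k\le m}\Big|\sum_{i\le k}X_i\Big|,\quad\max_{k\le m}|e_k|,\quad\max_{k\le m}|\tau_k-ak|\quad\text{have }L^{8/7}\text{ norm at most }CK\sqrt N.\tag{10}$$
In particular $\tau_k\to\infty$ almost surely.

For the integral, put $\bar X_i=\sum_{i<l\le m}X_l$. Summation by parts gives
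$$\sum_{l\le k}S_{l-1}(\tau_l-\tau_{l-1}-a)=\sum_{i\le k}\xi_i\bar X_i-S_k(\bar X_k+e_k)+\sum_{l\le k}\xi_le_l.\tag{11}$$
By Rosenthal's inequality, $\max_{k\le m}|S_k|$ and $(\sum_{i\le m}|\xi_i|^2)^{1/2}$ have $L^8$ norm at most $C\sqrt N$. By (5), the $\xi_i\bar X_i$ are backward martingale differences. The inequalities of Davis and Hölder, with (10), bound the expected maxima of the first two terms in (11) by $CKN$.

Since $1-\phi_{ij}(\Lambda_{il}(0))$ is nonincreasing in $l$, the last term in (11) is at most $\sum_{i\le m}\sum_j|o_{ij}|\,\Xi_{ij}$ in norm, where
$$\Xi_{ij}=\sup\{|S_l-S_{i-1}|:\ l\ge i,\ \Lambda_{il}(0)\le6T_j\}\le CT_j^{1/4}+\sup_{s\le6T_j}|W^i(s)|.$$
The inequality follows from (7). Given an edit at step $i$, the path $W^i+\xi_i$ has law $\mathbb W_{\eta_0}$, so $\Xi_{ij}$ has conditional $L^2$ norm at most $C\sqrt{T_j}$. The double sum therefore has expectation at most $Cpm\sum_j\epsilon_jT_j^{11/8}\le CN$.

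By (8),
$$\Big|\sum_{l\le k}S_{l-1}(\tau_l-\tau_{l-1})-\int_0^{ak}B_s\,ds\Big|\le C(1+\epsilon'R_m^{1/4})\,\tau_m+|\tau_k-ak|\sup_{t\le\max(N,\tau_m)}|B_t| .$$
The factor $1+\epsilon'R_m^{1/4}$ has $L^8$ norm at most $CK\le C\sqrt N$. By (8) again, the supremum has $L^8$ norm at most $C\sqrt N$. So (10) bounds the expected maximum of the right side by $CKN$. Times between grid points contribute at most $C\sqrt N$. Together with (11), this yields
$$\mathbb E\sup_{t\le N}\Big|\int_0^t(S_{\lfloor s/a\rfloor}-B_s)\,ds\Big|\le CKN.\tag{12}$$

Finally, undo the scaling by multiplying space by $a^{-1/2}=L/\delta$ and time by $a^{-1}$. Since $\epsilon'\le C\kappa\sqrt a$, $R_k\le k$ and $N\le m$, the bounds (8), (10) and (12) become (i), (ii) and (iii). ∎

## Appendix A: Proof of Theorem 1

Constants now depend on $d$ and $M$.

**Linearization.** Let $x_k=w\theta_k$, and let $\hat\Sigma_k$ be the minibatch Hessian at 0. Assumption 1 gives
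$$|x_{k+1}-x_k-\sqrt h\chi_{k+1}|\le Mh|x_k|.\tag{13}$$
By the inequalities of Gronwall and Doob, $\|Y\|$ is bounded in $L^8$. Moreover,
$$x_{k+1}=x_k-h\Sigma x_k+\sqrt h\chi_{k+1}-h(\hat\Sigma_k-\Sigma)x_k+O(h|x_k|^2/w).$$
The fourth term is a martingale difference, and $1/w\le C\sqrt h$. So the partial sums of the last two terms, over $k<\alpha$, have expected maximum at most $C\sqrt h$.

**Truncation.** The bound $|\psi_i|\le M$, Hoeffding's inequality and the Gaussian tail bound give $\mathbb P(|\chi_1|>CJ)\le h^{16}$. Truncate $\chi_k$ at this level, then center and standardize it. We obtain i.i.d. vectors $\xi_k$ with covariance $I$ such that
$$|\xi_k|\le CJ,\qquad\|\chi_k-A^{1/2}\xi_k\|_4\le Ch^2,\qquad\kappa(\xi_1)\le\kappa+Ch^2 .$$

**Upper bound.** Couple the partial sums $S$ of the $\xi_k$ with $B$ by Theorem 2, and take $m=\alpha$. Put $\varepsilon=J\sqrt h+\kappa h^{1/4}$ and
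$$s(t)=\sqrt{hA}\,S_{\lfloor\alpha t\rfloor},\qquad\omega(t)=\sqrt{hA}\,B_{\alpha t}.$$
Let $\lambda$ interpolate linearly the values $\lambda(k/\alpha)=\tau_k/\alpha$, and let $e=\|\lambda-\mathrm{id}\|$. Theorem 2 gives
$$\|s-\omega\circ\lambda\|\le C\varepsilon,\qquad\|e\|_{8/7}\le C\varepsilon,\qquad\mathbb E\sup_{t\le1}\Big|\int_0^t(s-\omega)\Big|\le C\varepsilon.\tag{14}$$

Define
$$\Gamma v(t)=v(t)-\alpha h\Sigma\int_0^t\exp\{-\alpha h\Sigma(t-r)\}\,v(r)\,dr.$$
We may take $Z=\Gamma\omega$. The two preceding paragraphs and Gronwall's inequality give $\mathbb E\|Y-\Gamma s\|\le C\sqrt h$. Integration by parts shows that $\|\Gamma v-v\|\le C\sup_t|\int_0^tv|$. Also, $\Gamma\omega-\omega$ is Lipschitz with constant $C\|\omega\|$. Hence, whenever $\lambda(t)\le1$,
$$|Y_t-Z_{\lambda(t)}|\le\|Y-\Gamma s\|+\|s-\omega\circ\lambda\|+C\sup_{r\le1}\Big|\int_0^r(s-\omega)\Big|+Ce\|\omega\|.\tag{15}$$

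If $e<1/2$, keep $\lambda$ on $[0,1-2e]$ and extend it linearly so that it fixes 1. On the remaining interval both tapers are at most $Ce$. The resulting map is a uniform limit of homeomorphisms, which suffices because $Z$ is continuous. So $\operatorname{dist}_S(Y,Z)$ is at most the right side of (15) plus $Ce(1+\|Y\|+\|Z\|)$. This bound is trivial if $e\ge1/2$. By (14) and Hölder's inequality, $\mathbb E\operatorname{dist}_S(Y,Z)\le C\varepsilon$.

**Lower bound.** Fix a coordinate, and split a batch into $l=\min\{b,\lceil c_2\log(1/h)\rceil\}$ nearly equal blocks. By second and fourth moments, each centered block sum exceeds $c\sqrt{b/l}$ with probability at least $c$. For small $c_2$ and $h$, all blocks do so with probability at least $h^{1/4}$. The Gaussian coordinate exceeds $\frac12\sqrt{\log(1/h)}$ with probability at least $h^{1/4}$. Thus $\mathbb P(|\chi_1|\ge cJ)\ge\sqrt h$.

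By independence and (13), with probability at least $1/2$ the path $Y$ has a jump of size at least $cJ\sqrt h$ in $[0,\frac12]$. Half the largest jump of $gu$, capped at 1, is a 1-Lipschitz function of $u$ for $\operatorname{dist}_S$. It vanishes at $Z$. ∎

## Appendix B: Proof of Proposition 1

For an i.i.d. walk with a fixed bounded, centered step law and covariance $I$, Zaitsev (1998) gives a coupling with $\mathbb E\max_{k\le m}|S_k-B_k|\le C\log m$. Apply it to the steps $A^{-1/2}\chi_k$. The Brownian oscillations between integer times add $O(\sqrt{\log m})$. The linearization in Appendix A and the boundedness of $\Gamma$ now give the upper bound.

The lower bound is the Erdős–Rényi argument. Let $l=\lfloor c_3\log(1/h)\rfloor$. Let $F(u)$ be half the largest increment of $u$ over consecutive blocks of length $l/\alpha$ in $[0,\frac12]$, capped at 1. This function is 1-Lipschitz for the uniform norm, with or without the taper.

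Since the $\chi_k$ are bounded, (13) gives $\mathbb EF(Y)\le Cl\sqrt h$. The increments of $Z$ differ by at most $Clh\|Z\|$ from independent Gaussian vectors with covariance $lhA$. Hence $\mathbb EF(Z)\ge c\sqrt{lh\log(1/h)}$. For small $c_3$, the difference is at least $c'\sqrt h\log(1/h)$. ∎
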